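\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\rb}{\mathbf{r}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\al}{{\boldsymbol{\alpha}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}

\title{A Short Proof that Deep Neural Networks Adapt to\\
Function Regularity and Data Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

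\begin{document}
\maketitle

\begin{abstract}
Liu, Cheng and Liao established approximation and regression rates for ReLU
networks on the class $\cA^s_\theta$, whose members may have different
regularity at different places and scales. Their construction follows the
geometry of an adaptive partition. We give a short, self-contained proof in
which no such partition appears. It keeps the $N$ largest terms of an
orthogonal expansion, discards a union of thin slabs, and evaluates a single
polynomial with piecewise constant coefficients. The resulting bounds are also
stronger. Constant depth and $O(\varepsilon^{-1/s})$ parameters suffice for
accuracy $\varepsilon$, and least squares attains the rate
$(\log n/n)^{2s/(2s+1)}$.
\end{abstract}

\section{Introduction}

Functions met in applications are often smooth in most of their domain and
rough, or even discontinuous, in the rest. A good approximation method should
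spend its parameters where they are needed. For ReLU networks, rates are known
under uniform smoothness \citep{yarotsky,schmidt}, for piecewise smooth
functions \citep{pv}, and in Besov spaces \citep{suzuki}.

Tree-based approximation offers a flexible way of measuring nonuniform
regularity \citep{cohen,binev05,binev07}. It leads to a class $\cA^s_\theta$
that takes account of both the function and the data distribution.
\citet{lcl} showed that networks of depth $O(\log\frac1\varepsilon)$ with
$O(\varepsilon^{-1/s}\log\frac1\varepsilon)$ parameters approximate this class
to accuracy $\varepsilon$, and they deduced the regression rate
$n^{-2s/(2s+1)}\log^3n$. Theirs is the only proof of these results known to us.
It estimates the finest scale of a truncated tree, builds a partition of unity
on the leaves, and attaches several product networks to each leaf. It then
bounds the total area of the interfaces by rearranging the tree.

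This paper starts from a question: \textit{how much of the geometry of the tree
does the proof need?} It turns out that only the number of nodes matters. The
faces of $O(N)$ arbitrary cubes lie in $O(N)$ slabs of width $2N^{-2s-1}$, and
the union of these slabs is negligible at accuracy $N^{-s}$. The same union
contains every one of the cubes that is very small. All numbers left in the
problem are then bounded by a fixed power of $N$. Such losses are harmless,
because a network of size $O(N)$ can multiply with error $N^{-q}$ for any fixed
$q$.

The paper makes three contributions.
\begin{enumerate}
\item We prove the approximation theorem of \citet{lcl} in three short steps,
with one elementary lemma on multiplication. The finest-scale estimate, the
partition of unity and the surface area lemma are not needed. The depth becomes
constant, and the parameter count loses its logarithm.
\item We derive their generalization theorem from one exponential moment bound
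and a covering count, without symmetrization. Our smaller networks improve the
factor $\log^3n$ to $(\log n)^{2s/(2s+1)}$.
\item In a supplement that the two proofs do not use, we show that their
assumption on the coefficients of local polynomials can be dropped.
\end{enumerate}

The tools we use are known, and the simplification lies in reducing the theorem
to them. Keeping the largest terms of an expansion is classical
\citep{devore}, and it was applied to networks by \citet{bolcskei} and
\citet{hayakawa}. Localization by two hidden layers appears in \citet{chui} and
\citet{shaham}. Squaring by iterated sawtooth functions is due to
\citet{yarotsky}, building on \citet{telgarsky}. The constructions closest to
ours are those of \citet{pv} and \citet{lu}. \citet[Lemmas A.3 and A.5]{pv}
multiply at fixed depth and share this work among many polynomials. On a uniform
grid, \citet{lu} look up Taylor coefficients outside a thin region and then
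evaluate one polynomial; see also \citet{kohler}. The statistical argument is
the exponential moment method of \citet{barron} and \citet{zhang}, and it gives
an oracle inequality of the kind found in \citet{schmidt}. We prove everything
that we need from these works.

Section \ref{sec.notation} fixes the notation, and Section \ref{sec.adaptive}
defines $\cA^s_\theta$. The results are stated in Section \ref{sec.main} and
proved in Section \ref{sec.proof}. Section \ref{sec.conclusion} contains closing
remarks, and the appendix proves the auxiliary statements. All comparisons with
\citet{lcl} refer to its arXiv version.

\section{Notation and Preliminaries}
\label{sec.notation}

\subsection{Notation}
Throughout, $X=[0,1]^d$ carries a probability measure $\rho$, and $\|\cdot\|$ is
the norm of $L^2(\rho)$. A set $S$ has indicator $\chi_S$, Lebesgue measure
$|S|$ and cardinality $\#S$. The ReLU function is written $t_+=\max\{t,0\}$. We
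fix an integer $\theta\ge0$. Multi-indices $\al$ always satisfy
$|\al|\le\theta$, and $D=\binom{d+\theta}{d}$ is their number.

\subsection{ReLU networks}
A network with $L$ layers maps $\zb_0=\xb\in\RR^d$ to $\zb_L\in\RR$ by
\[
\zb_l=(W_l\zb_{l-1}+\bb_l)_+\quad(1\le l<L),\qquad \zb_L=W_L\zb_{L-1}+\bb_L .
\]
Its parameters are the entries of the $W_l$ and the $\bb_l$. As in \citet{lcl},
$\cF_{\rm NN}(L,w,K,\kappa,M)$ consists of the functions bounded in absolute
value by $M$ that are computed with $L$ layers, width at most $w$, and at most
$K$ nonzero parameters, all in $[-\kappa,\kappa]$.

\section{Adaptive approximation}
\label{sec.adaptive}

This section recalls the function class. Let $\cD_j$ be the partition of $X$
into dyadic cubes of side $2^{-j}$. The children of $Q\in\cD_j$ are its $2^d$
subcubes in $\cD_{j+1}$. Given $f\in L^2(\rho)$, let $p_Q$ minimize
$\|(f-p)\chi_Q\|$ over polynomials $p$ of degree at most $\theta$, with $p_Q=0$
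if $\rho(Q)=0$. For $Q\neq X$, put
\begin{equation}
\psi_Q=\sum_{Q'\text{ child of }Q}p_{Q'}\chi_{Q'}-p_Q\chi_Q .
\label{eq.psi}
\end{equation}
At the root we follow \citet{lcl} and put $\psi_X=p_X$. This convention plays no
role below.

\begin{definition}[\citealp{binev07}]
Let $\cT(f,\eta)$ consist of the dyadic cubes $Q$ with $\|\psi_Q\|>\eta$,
together with their ancestors. For $s>0$ and $m=2/(2s+1)$, we write
$f\in\cA^s_\theta$ if
\[
|f|_{\cA^s_\theta}^m:=\sup_{\eta>0}\ \eta^m\,\#\cT(f,\eta)<\infty .
\]
\end{definition}

The function $f_j=\sum_{Q\in\cD_j}p_Q\chi_Q$ is the orthogonal projection of $f$
onto the space $V_j$ of piecewise polynomials of degree at most $\theta$ on
$\cD_j$. These spaces increase. Their union is dense in $L^2(\rho)$, since it
approximates every continuous function uniformly. For $Q\in\cD_j$ with $j\ge1$,
the function $\psi_Q=(f_{j+1}-f_j)\chi_Q$ lies in $V_{j+1}$. It is orthogonal to
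$V_j$ because $\chi_QV_j\subset V_j$. Cubes of the same scale are disjoint, so
\begin{equation}
f=f_1+\sum_{Q\ne X}\psi_Q\qquad\text{is an orthogonal expansion in }L^2(\rho).
\label{eq.expansion}
\end{equation}

\section{Approximation and generalization theory}
\label{sec.main}

\subsection{Preliminaries}
The hypotheses are those of \citet{lcl}.

\begin{assumption}\label{as.rho}
$\rho(S)\le C_\rho|S|$ for every measurable $S\subset X$.
\end{assumption}

\begin{assumption}\label{as.f}
There are $R_\cA,R,R_p>0$ such that
\begin{itemize}
\item[(i)] $|f|_{\cA^s_\theta}\le R_\cA$;
\item[(ii)] $|f|\le R$ on $X$;
\item[(iii)] for every $j$ and every $Q\in\cD_j$, with lower corner $\rb$, we
have $p_Q(\xb)=\sum_\al a_\al\,(2^j(\xb-\rb))^\al$ with all $|a_\al|\le R_p$.
\end{itemize}
\end{assumption}

By Assumption \ref{as.rho}, it makes no difference whether (ii) holds everywhere
or almost everywhere. Constants, including those in $O(\cdot)$, depend only on
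$d,\theta,s,C_\rho,R_\cA,R,R_p$ and, in the regression problem, on the noise
level $\sigma$.

\subsection{Approximation Theory}

\begin{theorem}[Approximation]\label{thm.approx}
There is a constant $C_1\ge d$ with the following property. Let
$0<\varepsilon<1$, and let $\cF=\cF_{\rm NN}(L,w,K,\kappa,R)$, where
\begin{equation}
L\ge C_1,\qquad w\ge C_1\varepsilon^{-1/s},\qquad
K\ge C_1\varepsilon^{-1/s}+4L,\qquad \kappa\ge C_1\varepsilon^{-1/s}.
\label{eq.size}
\end{equation}
For all $\rho$ and $f$ satisfying Assumptions \ref{as.rho} and \ref{as.f}, some
$\widetilde f\in\cF$ satisfies $\|\widetilde f-f\|\le\varepsilon$. In
particular, one may take $L=O(1)$ and $w,K,\kappa=O(\varepsilon^{-1/s})$.
\end{theorem}

The proof is in Section \ref{sec.proof1}. The result contains Theorem 1 of
\citet{lcl}, which allows
\[
L=O(\log\tfrac1\varepsilon),\quad w=O(\varepsilon^{-1/s}),\quad
K=O(\varepsilon^{-1/s}\log\tfrac1\varepsilon),\quad
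\kappa=O(\varepsilon^{-\max\{2,1/s\}}).
\]
That theorem is displayed with the conclusion
$\|\widetilde f-f\|^2\le\varepsilon$, but it is applied in the stronger form
$\|\widetilde f-f\|\le\varepsilon$ proved here.

\subsection{Generalization Error}
We observe $y_i=f(\xb_i)+\xi_i$ for $1\le i\le n$, where $n\ge2$ and the $\xb_i$
are independent with law $\rho$.

\begin{assumption}\label{as.noise}
The $\xi_i$ are i.i.d., centered and independent of the $\xb_i$, and
$\EE e^{t\xi_i}\le e^{\sigma^2t^2/2}$ for all $t\in\RR$.
\end{assumption}

Let $\widehat f$ be a measurable minimizer of $\sum_i(h(\xb_i)-y_i)^2$ over
$h\in\cF$.

\begin{theorem}[Generalization error]\label{thm.general}
Let $\varepsilon$ and $\cF$ be as in Theorem \ref{thm.approx}. Under Assumptions
\ref{as.rho}--\ref{as.noise},
\begin{equation}
\EE\|\widehat f-f\|^2\le4\varepsilon^2+C_2\,\frac{KL\log(2w\kappa n)}{n},
\label{eq.risk}
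\end{equation}
where $C_2$ depends only on $\sigma$ and $R$. In particular:
\begin{itemize}
\item[(a)] If $\varepsilon=n^{-s/(2s+1)}$, $L=O(\log n)$,
$K=O(n^{1/(2s+1)}\log n)$ and $w,\kappa\le n^{O(1)}$, then
\[
\EE\|\widehat f-f\|^2=O\big(n^{-2s/(2s+1)}\log^3n\big).
\]
\item[(b)] If $\varepsilon=(\log n/n)^{s/(2s+1)}$, $L=O(1)$ and
$w,K,\kappa=O(\varepsilon^{-1/s})$, then
\[
\EE\|\widehat f-f\|^2=O\big((\log n/n)^{2s/(2s+1)}\big).
\]
\end{itemize}
\end{theorem}

The proof is in Section \ref{sec.proof2}. Part (a) contains Theorem 2 of
\citet{lcl}, with the architecture used there. The rate in (b) is the one that
\citet{binev05} obtained for adaptive partitioning estimators.

We also record a supplement, proved in Appendix \ref{app.coeff}.

\begin{proposition}\label{prop.coeff}
Theorems \ref{thm.approx} and \ref{thm.general} remain true without Assumption
\ref{as.f}(iii).
\end{proposition}

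\section{Proof of main results}
\label{sec.proof}

\subsection{Proof preliminaries}

\subsubsection{Networks of size $O(N)$}
\label{sec.rules}
Let $N\ge2$ be an integer. During the construction, any unit may omit its ReLU.
An \emph{$N$-network} is such a network with $O(1)$ layers, $O(N)$ units and
$O(N)$ nonzero parameters, each of magnitude $O(N)$. We use three rules.
\begin{itemize}
\item[(R1)] Compositions, tuples and sums of $O(1)$ many $N$-networks are
$N$-networks. To see this, stack them, or place them side by side and equalize
their depths with identity layers.
\item[(R2)] If $|A|\le N^{O(1)}$, then $t\mapsto At$ is an $N$-network, since
$A$ is a product of $O(1)$ factors in $[-N,N]$.
\item[(R3)] A continuous piecewise linear $F:[-1,1]\to[0,1]$ with $O(N)$ pieces
and slopes $O(N)$ is computed by an $N$-network. Indeed,
$F(t)=F(-1)+\sum_k\beta_k(t-t_k)_+$, where the $t_k$ are the left endpoints of
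the pieces, and the $\beta_k$ are the first slope and the changes of slope.
\end{itemize}
To return to ordinary networks, replace each hidden linear unit $z$ by the pair
$z_+,(-z)_+$, and let the next layer read their difference. This preserves the
depth and the parameter bound. It at most doubles the width and quadruples the
number of nonzero parameters.

\subsubsection{Multiplication}
The next lemma is a fixed-depth form of the sawtooth construction. Appendix
\ref{app.product} proves it in a few lines.

\begin{lemma}\label{lem.product}
Let $q\ge1$ be a constant integer. For each $\al$ there is an $N$-network
$\Pi_\al$ such that
\[
|\Pi_\al(u,\xb)-u\,\xb^\al|\le\theta N^{-2q}
\qquad\text{for all }u\in[-1,1]\text{ and }\xb\in X.
\]
\end{lemma}

\subsection{Proof of Theorem \ref{thm.approx}}
\label{sec.proof1}
\begin{proof}
For each integer $N\ge2$ we build an $N$-network with error $O(N^{-s})$. Put
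$\tau=N^{-2s-1}$.

\medskip\noindent$\bullet$ \textbf{Step 1: Keep the $N$ largest terms.}
List the nonzero numbers $\|\psi_Q\|$, $Q\ne X$, as
$\delta_1\ge\delta_2\ge\cdots$. For $\eta<\delta_k$ we have
$k\le\#\cT(f,\eta)\le(R_\cA/\eta)^m$. Hence $\delta_k\le R_\cA k^{-s-1/2}$. Let
$g$ be $f_1$ plus the $N$ largest terms $\psi_Q$ in \eqref{eq.expansion}, or all
the nonzero ones if there are fewer. By orthogonality,
\begin{equation}
\|f-g\|^2\le R_\cA^2\sum_{k>N}k^{-2s-1}\le\frac{R_\cA^2}{2s}\,N^{-2s}.
\label{eq.tail}
\end{equation}
By \eqref{eq.psi}, we can write $g=\sum_{i=1}^Jp_i\chi_{Q_i}$, where
$p_i=\pm p_{Q_i}$ and $J\le2^d+(2^d+1)N$. The cubes $Q_i$ may overlap or repeat.

\medskip\noindent$\bullet$ \textbf{Step 2: Discard thin slabs.}
The faces of the $Q_i$ lie in at most $2dJ$ hyperplanes, each perpendicular to a
coordinate axis. Let $E$ be the set of points of $X$ within distance $\tau$ of
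one of them. By Assumption \ref{as.rho},
\begin{equation}
\rho(E)\le4dC_\rho J\tau=O(N^{-2s}).
\label{eq.slabs}
\end{equation}
Removing $E$ has two effects. First, for a cube $Q_i$ with closure
$\prod_\ell[a_\ell,b_\ell]$, put
\[
\phi_i(\xb)=\Big(\tau-\sum_{\ell=1}^d
\big[(a_\ell-x_\ell)_++(x_\ell-b_\ell)_+\big]\Big)_+\in[0,\tau].
\]
If $\xb\notin E$, each $x_\ell$ either lies in $(a_\ell,b_\ell)$ or is farther
than $\tau$ from it. Thus $\phi_i=\tau\chi_{Q_i}$ on $X\setminus E$.

Second, only the indices in $I=\{i:Q_i\not\subset E\}$ contribute to $g$ on
$X\setminus E$, and their cubes have side $2^{-j}>\tau$. For such $j$ and
$\rb\in X$, the monomial coefficients of $(2^j(\xb-\rb))^\al$ have absolute sum
at most $(2/\tau)^\theta$. Assumption \ref{as.f}(iii) therefore gives
\begin{equation}
p_i(\xb)=\sum_\al c_{i,\al}\,\xb^\al,\qquad
|c_{i,\al}|\le B:=DR_p(2/\tau)^\theta\qquad(i\in I).
\label{eq.coeff}
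\end{equation}

\medskip\noindent$\bullet$ \textbf{Step 3: Evaluate one polynomial.}
Define
\[
u_\al=\sum_{i\in I}\frac{c_{i,\al}}{JB}\,\phi_i,\qquad A=\frac{JB}{\tau}.
\]
Then $|u_\al|\le1$, and Step 2 gives the exact identity
\[
g(\xb)=A\sum_\al u_\al(\xb)\,\xb^\al\qquad(\xb\in X\setminus E).
\]
Each $u_\al$ is an $N$-network: its formula has three layers and $O(J)$ units
and parameters, and the parameters lie in $[-1,1]$. Since $A\le N^{O(1)}$ and
$N\ge2$, some constant integer $q\ge1$ satisfies $AD\theta N^{-2q}\le N^{-s}$.
By Lemma \ref{lem.product}, (R1) and (R2),
\[
h(\xb)=A\sum_\al\Pi_\al(u_\al(\xb),\xb)\qquad\text{and}\qquad
\widetilde f=(h+R)_+-(h-R)_+-R
\]
are $N$-networks, and $|h-g|\le N^{-s}$ on $X\setminus E$.

\medskip\noindent$\bullet$ \textbf{Collecting the errors.}
The function $\widetilde f$ is $h$ clipped to $[-R,R]$, and $|f|\le R$. Hence
$|\widetilde f-f|\le2R$ on $E$, while
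$|\widetilde f-f|\le|h-f|\le|g-f|+N^{-s}$ on $X\setminus E$. By \eqref{eq.tail}
and \eqref{eq.slabs},
\[
\|\widetilde f-f\|\le\|g-f\|+N^{-s}+2R\sqrt{\rho(E)}\le C_0N^{-s}
\]
for a constant $C_0\ge1$. Take
$N=\lceil(C_0/\varepsilon)^{1/s}\rceil$, which is at least $2$ and is
$O(\varepsilon^{-1/s})$. Append identity layers, at one parameter each, until
there are $L$ layers. Then remove the hidden linear units as in Section
\ref{sec.rules}. If $C_1$ is large enough, \eqref{eq.size} gives
$\widetilde f\in\cF$.
\end{proof}

\subsection{Proof of Theorem \ref{thm.general}}
\label{sec.proof2}
We use the usual covering bound for sparse networks \citep[cf.][]{schmidt}. It
is proved in Appendix \ref{app.cover}.

\begin{lemma}\label{lem.cover}
Let $\cF=\cF_{\rm NN}(L,w,K,\kappa,R)$ with $w\ge d$ and $\kappa\ge1$. There is
a set $\cG\subset\cF$ with $\log\#\cG\le8KL\log(2w\kappa n)$ such that every
member of $\cF$ is within $1/n$ of a member of $\cG$, uniformly on $X$.
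\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm.general}]
For $h\in\cF$, write $v_i=h(\xb_i)-f(\xb_i)$, so that $|v_i|\le2R$. Put
\[
\Delta(h)=\frac1n\sum_{i=1}^n\big[(h(\xb_i)-y_i)^2-\xi_i^2\big]
=\frac1n\sum_{i=1}^n(v_i^2-2\xi_iv_i),\qquad
U(h)=\tfrac14\|h-f\|^2-\Delta(h).
\]
Let $\widetilde f$ be given by Theorem \ref{thm.approx}. Since $\widehat f$
minimizes $\Delta$, we have
$\EE\Delta(\widehat f)\le\EE\Delta(\widetilde f)=\|\widetilde f-f\|^2
\le\varepsilon^2$. Therefore
\begin{equation}
\EE\|\widehat f-f\|^2\le4\varepsilon^2+4\,\EE U(\widehat f).
\label{eq.basic}
\end{equation}

\medskip\noindent$\bullet$ \textbf{A fixed network.}
Let $\lambda=1/(4\sigma^2+2R^2)$. Then $2\lambda\sigma^2\le\frac12$ and
$\lambda v_i^2/2\le1$. By Assumption \ref{as.noise} and the inequality
$e^{-t}\le1-t/2$ on $[0,1]$,
\[
\EE\big[e^{-\lambda(v_i^2-2\xi_iv_i)}\,\big|\,\xb_i\big]
\le e^{-\lambda v_i^2+2\lambda^2\sigma^2v_i^2}
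\le e^{-\lambda v_i^2/2}\le1-\lambda v_i^2/4 .
\]
The right side has mean $1-\lambda\|h-f\|^2/4\le e^{-\lambda\|h-f\|^2/4}$. By
independence, $\EE e^{\lambda nU(h)}\le1$ for each fixed $h\in\cF$.

\medskip\noindent$\bullet$ \textbf{The whole class.}
For $\cG$ as in Lemma \ref{lem.cover}, Jensen's inequality gives
\[
\EE\max_{h\in\cG}U(h)\le\frac1{\lambda n}\log\sum_{h\in\cG}\EE e^{\lambda nU(h)}
\le\frac{\log\#\cG}{\lambda n}.
\]
If $h,h'\in\cF$ differ by at most $1/n$, then $(h-f)^2$ and $(h'-f)^2$ differ by
at most $4R/n$. Thus $|U(h)-U(h')|\le\frac1n(5R+\frac2n\sum_i|\xi_i|)$. Since
$\EE|\xi_i|\le(\EE\xi_i^2)^{1/2}\le\sigma$, it follows that
\[
\EE U(\widehat f)\le\frac{8KL\log(2w\kappa n)}{\lambda n}+\frac{5R+2\sigma}{n}.
\]
With \eqref{eq.basic}, this proves \eqref{eq.risk}. Parts (a) and (b) follow by
substitution.
\end{proof}

\section{Conclusion}
\label{sec.conclusion}
The adaptivity theorems of \citet{lcl} follow from the decay of an orthogonal
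expansion and a union bound over slabs. The tree enters only through the bound
$\#\{Q:\|\psi_Q\|>\eta\}\le(R_\cA/\eta)^m$, so both theorems hold with this
weaker condition in place of Assumption \ref{as.f}(i). Like the original
results, they concern measures with a bounded density and an exact minimizer of
the empirical risk.

\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{lem.product}}
\label{app.product}
\begin{proof}
For $t\in[-1,1]$, let $Z(t)=\operatorname{dist}(Nt,\mathbb Z)$ and
$G(t)=t^2-N^{-2}Z(t)^2$. Both functions are continuous. They take values in
$[0,1]$, because $Z(t)\le\min\{\frac12,N|t|\}$. On the interval where $k$ is the
integer nearest to $Nt$,
\[
Z(t)=|Nt-k|,\qquad G(t)=2kt/N-k^2/N^2 .
\]
So (R3) applies to both. Writing $Z_i$ for the $i$-th iterate of $Z$, with
$Z_0(t)=t$, we obtain an $N$-network
\[
S(t)=\sum_{i=0}^{q-1}N^{-2i}G(Z_i(t))=t^2-N^{-2q}Z_q(t)^2,
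\]
where the sum telescopes. The two expressions show that $0\le S(t)\le1$ and
$0\le t^2-S(t)\le N^{-2q}$. For $u,v\in[-1,1]$, the number
$S(\frac{u+v}2)-S(\frac{u-v}2)$ therefore lies in $[-1,1]$ and is within
$N^{-2q}$ of $uv$. Use this operation to multiply $u$ by the $|\al|$ factors of
$\xb^\al$, one at a time. Every factor lies in $[0,1]$, so each multiplication
adds at most $N^{-2q}$ to the error. By (R1), the result is an $N$-network.
\end{proof}

\section{Proof of Lemma \ref{lem.cover}}
\label{app.cover}
\begin{proof}
Put $H=(w+1)\kappa\ge2$. Pad every hidden layer with zero units to width $w$. A
network is then a vector of at most $LH^2$ parameters, and by induction
$\|\zb_l\|_\infty\le H^l$ on $X$. Suppose that two networks in the class have
parameters differing by at most $\gamma$ each. The uniform distance $e_l$
between their $l$-th layers satisfies $e_0=0$ and
\[
e_l\le w\kappa\,e_{l-1}+\gamma(wH^{l-1}+1)\le He_{l-1}+\gamma H^l .
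\]
Hence $e_L\le\gamma LH^L$, which equals $1/n$ for $\gamma=1/(nLH^L)$.

Label each network by replacing every parameter $a$ with
$\lfloor a/\gamma\rfloor$. Let $\cG$ contain one network of $\cF$ for each label
that occurs. A label has at most $K$ nonzero entries, so it is determined by $K$
pairs, each consisting of a position and one of at most
$2\kappa/\gamma+2\le4\kappa/\gamma$ values. Using $L\le H^L$ and
$4\kappa\le H^2$, we get
\[
\#\cG\le(LH^2\cdot4\kappa/\gamma)^K\le(nH^{3L+4})^K\le(2w\kappa n)^{8KL}.
\qedhere
\]
\end{proof}

\section{Proof of Proposition \ref{prop.coeff}}
\label{app.coeff}
The argument is a crude form of the Remez inequality of \citet{brudnyi}. We
prove it by comparing successive derivatives, as in the study of sublevel sets
\citep{carbery}.

\begin{proof}
Assumption \ref{as.f}(iii) was used only for \eqref{eq.coeff}. In Step 2,
enlarge $E$ by every $Q_i$ with $\rho(Q_i)\le4\theta DC_\rho\tau$. We still have
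$\rho(E)=O(J\tau)=O(N^{-2s})$. It suffices to prove \eqref{eq.coeff} for the new
set $I$, with $2R$ in place of $R_p$.

Fix $i\in I$, and write $p=p_i$ and $Q=Q_i$. Orthogonal projections do not
increase norms, so $\|p\chi_Q\|^2\le R^2\rho(Q)$. By Chebyshev's inequality, the
set $\Omega=\{\xb\in Q:|p(\xb)|\le2R\}$ has $\rho(\Omega)\ge\frac34\rho(Q)$.
Hence $|\Omega|>3\theta D\tau$.

For any polynomial $v$ of degree at most $\theta$, any $a>0$ and any coordinate
$\ell$,
\begin{equation}
\big|\{\xb\in X:\ |v(\xb)|\le a,\ |\partial_\ell v(\xb)|>a/\tau\}\big|
\le2\theta\tau .
\label{eq.sublevel}
\end{equation}
Indeed, on each line in direction $\ell$, the polynomial $v$ is constant or has
at most $\theta$ monotone pieces. On that line,
$\int_{\{|v|\le a\}}|\partial_\ell v|\,dx_\ell\le2\theta a$. Markov's inequality
and Fubini's theorem give \eqref{eq.sublevel}.

For each $\al\ne0$, choose $\ell$ with $\alpha_\ell>0$. Apply
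\eqref{eq.sublevel} with $v=\partial^{\al-\mathbf e_\ell}p$ and
$a=2R\tau^{1-|\al|}$, where $\mathbf e_\ell$ is the $\ell$-th unit vector. The
resulting $D-1$ sets have total measure at most $2\theta D\tau$, so some
$\zb\in\Omega$ avoids all of them. Induction on $|\al|$ gives
$|\partial^\al p(\zb)|\le2R\tau^{-|\al|}$. By Taylor's formula,
$p(\xb)=\sum_\al a_\al((\xb-\zb)/\tau)^\al$ with $|a_\al|\le2R$. Expanding in
monomials as in Step 2 proves \eqref{eq.coeff}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Barron(1991)]{barron}
A.~R. Barron. Complexity regularization with application to artificial neural
networks. In \emph{Nonparametric Functional Estimation and Related Topics},
561--576. Kluwer, 1991.

\bibitem[Binev et~al.(2005)]{binev05}
P.~Binev, A.~Cohen, W.~Dahmen, R.~DeVore and V.~Temlyakov. Universal algorithms
for learning theory. Part I: piecewise constant functions.
\emph{J. Mach. Learn. Res.} 6:1297--1321, 2005.

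\bibitem[Binev et~al.(2007)]{binev07}
P.~Binev, A.~Cohen, W.~Dahmen and R.~DeVore. Universal algorithms for learning
theory. Part II: piecewise polynomial functions.
\emph{Constr. Approx.} 26:127--152, 2007.

\bibitem[B\"olcskei et~al.(2019)]{bolcskei}
H.~B\"olcskei, P.~Grohs, G.~Kutyniok and P.~Petersen. Optimal approximation with
sparsely connected deep neural networks.
\emph{SIAM J. Math. Data Sci.} 1:8--45, 2019.

\bibitem[Brudnyi and Ganzburg(1973)]{brudnyi}
Yu.~A. Brudnyi and M.~I. Ganzburg. On an extremal problem for polynomials in $n$
variables. \emph{Math. USSR Izv.} 7:345--356, 1973.

\bibitem[Carbery et~al.(1999)]{carbery}
A.~Carbery, M.~Christ and J.~Wright. Multidimensional van der Corput and
sublevel set estimates. \emph{J. Amer. Math. Soc.} 12:981--1015, 1999.

\bibitem[Chui et~al.(1994)]{chui}
C.~K. Chui, X.~Li and H.~N. Mhaskar. Neural networks for localized
approximation. \emph{Math. Comp.} 63:607--623, 1994.

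\bibitem[Cohen et~al.(2001)]{cohen}
A.~Cohen, W.~Dahmen, I.~Daubechies and R.~DeVore. Tree approximation and optimal
encoding. \emph{Appl. Comput. Harmon. Anal.} 11:192--226, 2001.

\bibitem[DeVore(1998)]{devore}
R.~A. DeVore. Nonlinear approximation. \emph{Acta Numer.} 7:51--150, 1998.

\bibitem[Hayakawa and Suzuki(2020)]{hayakawa}
S.~Hayakawa and T.~Suzuki. On the minimax optimality and superiority of deep
neural network learning over sparse parameter spaces.
\emph{Neural Networks} 123:343--361, 2020.

\bibitem[Kohler and Langer(2021)]{kohler}
M.~Kohler and S.~Langer. On the rate of convergence of fully connected deep
neural network regression estimates. \emph{Ann. Statist.} 49:2231--2249, 2021.

\bibitem[Liu et~al.(2025)]{lcl}
H.~Liu, J.~Cheng and W.~Liao. Deep neural networks are adaptive to function
regularity and data distribution in approximation and estimation.
\emph{J. Mach. Learn. Res.} 26(213):1--56, 2025. arXiv:2406.05320.

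\bibitem[Lu et~al.(2021)]{lu}
J.~Lu, Z.~Shen, H.~Yang and S.~Zhang. Deep network approximation for smooth
functions. \emph{SIAM J. Math. Anal.} 53:5465--5506, 2021.

\bibitem[Petersen and Voigtlaender(2018)]{pv}
P.~Petersen and F.~Voigtlaender. Optimal approximation of piecewise smooth
functions using deep ReLU neural networks.
\emph{Neural Networks} 108:296--330, 2018.

\bibitem[Schmidt-Hieber(2020)]{schmidt}
J.~Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU
activation function. \emph{Ann. Statist.} 48:1875--1897, 2020.

\bibitem[Shaham et~al.(2018)]{shaham}
U.~Shaham, A.~Cloninger and R.~R. Coifman. Provable approximation properties for
deep neural networks. \emph{Appl. Comput. Harmon. Anal.} 44:537--557, 2018.

\bibitem[Suzuki(2019)]{suzuki}
T.~Suzuki. Adaptivity of deep ReLU network for learning in Besov and mixed
smooth Besov spaces: optimal rate and curse of dimensionality.
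In \emph{ICLR}, 2019.

\bibitem[Telgarsky(2016)]{telgarsky}
M.~Telgarsky. Benefits of depth in neural networks.
In \emph{COLT}, 1517--1539, 2016.

\bibitem[Yarotsky(2017)]{yarotsky}
D.~Yarotsky. Error bounds for approximations with deep ReLU networks.
\emph{Neural Networks} 94:103--114, 2017.

\bibitem[Zhang(2006)]{zhang}
T.~Zhang. Information-theoretic upper and lower bounds for statistical
estimation. \emph{IEEE Trans. Inform. Theory} 52:1307--1321, 2006.

\end{thebibliography}
\end{document}
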